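# Block Sign Flips Give a Short Lower Bound for Unconstrained Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the lower bound of Jacobsen and Orabona for dynamic regret in unconstrained online linear optimization. It states that measuring the comparator sequence in a weighted norm $\|\cdot\|_M$ forces a penalty governed by the trace and the off-diagonal Frobenius norm of $M^{-1}$. The original argument depends on an anti-concentration theorem for low-influence polynomials. We give a short, self-contained proof that *needs no tail estimate*: the adversary draws random signs and may then negate a few blocks of them. The only probabilistic tool is Khintchine's inequality, whose proof we include. We obtain the theorem in its full range, with explicit constants. The same computation improves the logarithmic factor for the squared path-length from $\log^{1/4}$ to $\log^{1/2}$.

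## 1 Introduction

This paper concerns the limits of *Online Linear Optimization* on an unbounded domain. The game lasts $T$ rounds. In round $t$ the learner picks $w_t\in\mathbb R$ as a function of $g_1,\dots,g_{t-1}$, then sees $g_t\in[-G,G]$ and pays $g_tw_t$. Its *dynamic regret* against a comparator sequence $u=(u_1,\dots,u_T)\in\mathbb R^T$ is

$$
R_T(u):=\sum_{t=1}^T g_t(w_t-u_t).
$$

No learner does well against every sequence, so a guarantee has to grow with some measure of the variability of $u$. Jacobsen and Orabona [4] view $R_T(u)$ as a static regret in $\mathbb R^T$ and measure variability by a weighted norm $\|u\|_M$. Their main theorem [4, Theorem 1] is a lower bound for all learners that risk little against the origin, meaning that for some $\epsilon_T>0$,

$$
R_T(0)\le G\epsilon_T\qquad\text{for all } g_1,\dots,g_T\in[-G,G]. \tag{1}
$$

It is the source of their impossibility result for the squared path-length.

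Their proof draws the losses at random and conditions on the rare event that a quadratic form in the losses is large. The hard step is to bound the probability of this event from below. For that they invoke a theorem of Dinur, Friedgut, Kindler and O'Donnell [3, Theorem 3].

**Contributions.** We prove the lower bound without estimating the probability of any event. We split the rounds into $k$ blocks and let the adversary negate any of the blocks of a random sign sequence. This freedom multiplies the learner's expected wealth by at most $2^k$ (Section 2). The Cauchy–Schwarz and Khintchine inequalities then show that the comparator gains enough to cover this cost (Section 3).

The hypotheses are those of [4], with their unspecified threshold $T_0$ equal to $2$ and their implicit constant equal to $1/16$. Reusing one inequality from the proof gives a stronger bound (Section 3.1).

**Related Work.** The closest work is [4], and we know of no other proof of its lower bound. We keep its choice of comparator, the vector dual to the loss sequence. Its dynamic-to-static reduction builds on Zhang, Cutkosky and Paschalidis [11], and was later extended to kernels in [5].

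The fact that a learner has zero expected gain against random signs goes back to Cover [1]; see Zhang and Ramdas [12] for a recent account. Combined with binomial tail estimates, it yields the static lower bounds of Streeter and McMahan [10] and Orabona [9]. The argument of [4] follows the same pattern, with [3] supplying the tail estimate.

Our two other ingredients also have precedents. Splitting a Rademacher sum into blocks, at a constant factor in probability per block, is Montgomery-Smith's method for tail lower bounds [7]; see [2] for vector-valued sums. Optimizing the signs on one side of a bilinear form while averaging over the other is the argument behind Littlewood's mixed-norm inequality [6]. In particular, our inequalities (5) and (6) are a block version of a calculation of O'Donnell and Zhao [8, Eq. (1)], obtained jointly with Wright. That paper also reproves a form of the inequality of [3], but under an influence condition too restrictive for the full range needed here. Our contribution is to apply the block flips directly to the learner's wealth, so that expectations suffice and Cauchy–Schwarz can stand in for a decoupling theorem.

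**Notations.** The matrix $M\in\mathbb R^{T\times T}$ is symmetric positive definite, and $\|x\|_M:=\sqrt{\langle x,Mx\rangle}$. We set

$$
A:=M^{-1},\qquad B:=A-\operatorname{Diag}(A),\qquad V_T:=\operatorname{Tr}(A)+\|B\|_F ,
$$

where $\operatorname{Diag}(A)$ is the diagonal part of $A$ and $\|\cdot\|_F$ is the Frobenius norm. The matrix $B$ is called $\widetilde M^{-1}$ in [4]. For $I\subseteq[T]=\{1,\dots,T\}$, the vector $x_I$ consists of the entries of $x$ indexed by $I$, and the $|I|\times T$ matrix $A_I$ consists of the *rows* of $A$ indexed by $I$. Throughout, $Y$ and $Z$ are independent and uniform on $\{\pm1\}^T$.

## 2 A reduction to block sign flips

We begin by removing the learner from the problem. Fix a partition of $[T]$ into blocks $I_1,\dots,I_k$. For $y\in\{\pm1\}^T$ and $s\in\{\pm1\}^k$, let $y^s$ be the vector obtained by multiplying the $j$-th block of $y$ by $s_j$, for each $j$. The quantity that controls the regret is

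$$
m:=\mathbb E\max_{s\in\{\pm1\}^k}\|Y^s\|_A .
$$

**Proposition 1.** *For every learner satisfying (1) and every $P>0$, there are losses $g\in\{\pm G\}^T$ and a comparator $u$ with $\|u\|_M=\sqrt P$ such that*

$$
R_T(u)\ge G\big(\epsilon_T+\sqrt P\,m-2^k\epsilon_T\big).
$$

*Proof.* For $y\in\{\pm1\}^T$, run the learner on $g=Gy$ and define its wealth by $W(y):=\epsilon_T-\sum_t y_tw_t$. By (1), $W\ge0$. Since $w_t$ depends only on $y_1,\dots,y_{t-1}$, we have $\mathbb E\,W(Y)=\epsilon_T$.

The comparator $u=-\sqrt P\,Ay/\|y\|_A$ satisfies $\|u\|_M=\sqrt P$ and

$$
R_T(u)/G=\epsilon_T-W(y)+\sqrt P\,\|y\|_A .
$$

Let $r$ be the maximum of the right-hand side over $y\in\{\pm1\}^T$. Since $W\ge 0$, every $y$ satisfies

$$
\sqrt P\max_s\|y^s\|_A\;\le\; r-\epsilon_T+\max_s W(y^s)\;\le\; r-\epsilon_T+\sum_s W(y^s).
$$

For each fixed $s$, the vector $Y^s$ is uniform on $\{\pm1\}^T$. Taking expectations therefore gives $\sqrt P\,m\le r-\epsilon_T+2^k\epsilon_T$. ∎

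**Remark 1.** Randomization does not help the learner. If a randomized learner satisfies (1) in expectation, we can apply our results to the deterministic learner that plays its expected actions. The same lower bounds then hold for its expected regret.

## 3 The lower bound in weighted norms

The following is Theorem 1 of [4], with explicit constants.

**Theorem 1.** *Consider a learner satisfying (1), and assume that*

$$
\|B\|_F^2\ge\frac T2\max_i\sum_j B_{ij}^2 . \tag{2}
$$

*Let $P>0$ be such that $L:=\log_2\frac{\sqrt{PV_T}}{2\epsilon_T}$ satisfies $2\le L\le T$. Then there are losses $g\in\{\pm G\}^T$ and a comparator $u$ with $\|u\|_M=\sqrt P$ such that*

$$
R_T(u)\ge G\epsilon_T+\frac{G}{16}\sqrt{P\Big[\operatorname{Tr}(A)+\sqrt L\,\|B\|_F\Big]} .
$$

We use Khintchine's inequality in the form below, with its classical fourth-moment proof.

**Lemma 1.** *Let $C$ be a real matrix with $n$ columns, and let $\xi$ be uniform on $\{\pm1\}^n$. Then $\mathbb E\|C\xi\|_2\ge\|C\|_F/\sqrt3$.*

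*Proof.* Put $X=\|C\xi\|_2$ and $K=C^\top C$, so that $X^2=\operatorname{Tr}(K)+2\sum_{i<j}K_{ij}\xi_i\xi_j$. Then $\mathbb EX^2=\operatorname{Tr}(K)=\|C\|_F^2$. Since $K_{ij}^2\le K_{ii}K_{jj}$,

$$
\mathbb EX^4=\operatorname{Tr}(K)^2+4\sum_{i<j}K_{ij}^2\le3(\mathbb EX^2)^2 .
$$

Hölder's inequality gives $(\mathbb EX^2)^3\le(\mathbb EX)^2\,\mathbb EX^4$, and hence $\mathbb EX^2\le 3(\mathbb EX)^2$. ∎

*Proof of Theorem 1.* Let $k=\lfloor L\rfloor-1$, so that $1\le k\le T$ and $L\le k+2\le3k$. Partition $[T]$ into $k$ blocks of size at most $\lceil T/k\rceil\le 2T/k$. We bound $m$ from below in two ways.

First, flipping nothing and applying Lemma 1 to $A^{1/2}$ gives

$$
m\ge\mathbb E\|Z\|_A\ge\sqrt{\operatorname{Tr}(A)/3}. \tag{3}
$$

Second, choose the flips to align $Y$ with $AZ$. By independence and Cauchy–Schwarz,

$$
m\cdot\mathbb E\|Z\|_A
=\mathbb E\max_s\|Y^s\|_A\|Z\|_A
\ge\mathbb E\max_s\langle Y^s,AZ\rangle . \tag{4}
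$$

The best $s$ makes the contribution of each block nonnegative. Applying Lemma 1 to $Y_{I_j}$ with $Z$ fixed, and then to $Z$, we get

$$
\mathbb E\max_s\langle Y^s,AZ\rangle
=\sum_{j=1}^k\mathbb E\big|\langle Y_{I_j},A_{I_j}Z\rangle\big|
\ge\frac1{\sqrt3}\sum_{j=1}^k\mathbb E\|A_{I_j}Z\|_2
\ge\frac13\sum_{j=1}^k\|A_{I_j}\|_F . \tag{5}
$$

By (2), $\|B_{I_j}\|_F^2\le\frac{2T}{k}\cdot\frac2T\|B\|_F^2=\frac4k\|B\|_F^2$. Also $\|B_{I_j}\|_F\le\|A_{I_j}\|_F$, so

$$
\|B\|_F^2=\sum_{j=1}^k\|B_{I_j}\|_F^2\le\frac{2\|B\|_F}{\sqrt k}\sum_{j=1}^k\|A_{I_j}\|_F . \tag{6}
$$

Together, (4)–(6) give the following bound, which is trivial when $B=0$:

$$
m\cdot\mathbb E\|Z\|_A\ge\tfrac16\sqrt k\,\|B\|_F . \tag{7}
$$

From (3) and (7) we have $\operatorname{Tr}(A)\le3m^2$ and $\sqrt k\,\|B\|_F\le6m^2$. In particular $V_T\le9m^2$, so the cost of the flips is

$$
2^k\epsilon_T\le2^{L-1}\epsilon_T=\tfrac14\sqrt{PV_T}\le\tfrac34\sqrt P\,m .
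$$

Proposition 1 now provides $g$ and $u$ with $\|u\|_M=\sqrt P$ and

$$
R_T(u)\ge G\epsilon_T+\tfrac14G\sqrt P\,m . \tag{8}
$$

Finally, $L\le3k$ implies $\operatorname{Tr}(A)+\sqrt L\,\|B\|_F\le(3+6\sqrt3)m^2\le16m^2$, and the theorem follows. ∎

**Remark 2.** This proof also avoids a step of [4, Appendix A] that needs repair. The inequality of [3] is two-sided, but it is applied there to the one-sided event $\|Y\|_A^2\ge\operatorname{Tr}(A)+q\|B\|_F$. That event can be empty. For $T\ge2$, the positive definite matrix $A=(T+1)\mathrm{Id}-\mathbf 1\mathbf 1^\top$ satisfies (2), and every sign vector $y$ has

$$
\|y\|_A^2\le T^2+T<T^2+2\sqrt{T(T-1)}=\operatorname{Tr}(A)+2\|B\|_F .
$$

As Theorem 1 shows, the statement of their theorem is unaffected.

### 3.1 Sharpening the logarithmic factor

Above, we bounded the factor $\mathbb E\|Z\|_A$ in (7) by $m$. Bounding it by $\sqrt{\operatorname{Tr}(A)}$ gives more.

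**Proposition 2.** *The losses and comparator constructed for Theorem 1 also satisfy*

$$
R_T(u)\ge G\epsilon_T+\frac G{44}\sqrt{P\left[\operatorname{Tr}(A)+L\,\frac{\|B\|_F^2}{\operatorname{Tr}(A)}\right]} .
$$

*Proof.* Jensen's inequality gives $\mathbb E\|Z\|_A\le\sqrt{\operatorname{Tr}(A)}$, so (7) yields $k\|B\|_F^2/\operatorname{Tr}(A)\le36m^2$. By (3) and $L\le3k$, the bracket is at most $111m^2\le(11m)^2$. Now apply (8). ∎

The bracket is at least $\operatorname{Tr}(A)$, and by the AM–GM inequality it is at least $2\sqrt L\,\|B\|_F$. So Proposition 2 contains Theorem 1 up to the constant. The gain is largest when $\|B\|_F$ is comparable to $\operatorname{Tr}(A)$. This is the case for the main application in [4, Proposition 2], as we check in Appendix A.

**Proposition 3 (Squared path-length).** *Define $M$ by $\|u\|_M^2=u_T^2+\sum_{t=1}^{T-1}(u_t-u_{t+1})^2$. For every learner satisfying (1) and every $P$ with $2\le L\le T$, there are losses $g\in\{\pm G\}^T$ and a comparator $u$ with $\|u\|_M^2=P$ such that*

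$$
R_T(u)\ge G\epsilon_T+\frac{1}{108}\,GT\sqrt{PL}.
$$

For this matrix, Theorem 1 gives only the order $GT\sqrt P\,L^{1/4}$. The exponent $1/2$ in Proposition 3 agrees with that of the logarithm in the leading term of the upper bound [4, Theorem 2].

## 4 Conclusion

The weighted-norm lower bound for dynamic regret follows from two observations. Choosing among $2^k$ uniformly distributed sign sequences raises a nonnegative wealth by a factor of at most $2^k$ in expectation. Flipping $k$ blocks is also enough to reach a squared dual norm of order $\operatorname{Tr}(A)+\sqrt k\,\|B\|_F$.

Condition (2) enters only through (6). Proposition 1 and inequalities (3)–(5) hold for every positive definite matrix and every partition. We have not determined the optimal logarithmic dependence for general $M$, and partitions adapted to the rows of $M^{-1}$ may be useful for that question.

## A Proof of Proposition 3 (Squared path-length)

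The matrix computations below also appear in [4]. They are not used in the proof of Theorem 1.

Write $M=D^\top D$, where $(Du)_t=u_t-u_{t+1}$ for $t<T$ and $(Du)_T=u_T$. The inverse of $D$ has ones on and above the diagonal and zeros below it. Thus $A=D^{-1}D^{-\top}$ has entries $A_{ij}=T+1-\max\{i,j\}$, and

$$
\operatorname{Tr}(A)=\frac{T(T+1)}2,\qquad
\|B\|_F^2=2\sum_{r=1}^{T-1}(T-r)r^2=\frac{T^2(T^2-1)}6 .
$$

The nonzero entries of row $i$ of $B$ are $1,\dots,T-i$ together with $i-1$ copies of $T+1-i$. Hence the first row has the largest norm, and

$$
\frac T2\max_i\sum_jB_{ij}^2=\frac T2\sum_{r=1}^{T-1}r^2=\frac{T^2(T-1)(2T-1)}{12}\le\|B\|_F^2 .
$$

This is condition (2). Since $T\ge2$, we also have $\|B\|_F^2/\operatorname{Tr}(A)=T(T-1)/3\ge T^2/6$. The claim follows from Proposition 2 and $44\sqrt6\le108$. ∎
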